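\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ha}{\mathcal H^1}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title[The hidden boundary in the plane]{The hidden boundary and the Gibbs--Thomson law for the Wasserstein gradient flow of the perimeter in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

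\begin{abstract}
This paper describes the limits of Otto's minimizing movement scheme for the planar one-phase Mullins--Sekerka flow without assuming that the perimeters converge.
The initial datum is any bounded set of finite perimeter.
We prove that at almost every time the limit phase is open and almost all of its reduced boundary lies on arcs of class $H^{5/2}$.
The limit velocity and varifold are averages of states with this phase, and in each state the pressure is harmonic and obeys the Gibbs--Thomson law.
The hidden boundary of a state has three parts: regular slits, flat films of integer multiplicity and isotropic dust.
The proof rests on a compactness theorem for curves whose curvature is the trace of a Sobolev function known on one side only.
In contrast to the two-phase case, this theorem fails in three dimensions.
We also show that the moment of inertia decreases along every limit flow and that all its long-time limits are unions of disks.
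\end{abstract}
\maketitle

\section{Introduction}

In this paper, we study the limits of a time discretization of the one-phase Mullins--Sekerka flow, also called the Hele-Shaw flow with surface tension, through arbitrary changes of topology.
In this flow, a phase $E(t)\subset\R^2$ is transported by the velocity $u=-\nabla p$.
The pressure $p$ is harmonic in $E(t)$ and obeys the \emph{Gibbs--Thomson law} $p=\kappa$ on $\partial E(t)$, where $\kappa$ is the curvature.
\citet{Otto} proposed to construct the flow by the scheme
\begin{equation}\label{eq:scheme}
E^n\in\operatorname*{arg\,min}_{E\subset\R^2}\Big\{P(E)+\frac1{2h}W_2^2(\chi_E,\chi_{E^{n-1}})\Big\},
\end{equation}
where $P$ is the perimeter, $W_2$ the Wasserstein distance and $h>0$ the time step.

The obstacle to letting $h\to0$ is the \emph{hidden boundary}, the part of the limit of the interfaces that does not bound the limit phase.
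It arises when components collide or necks collapse, and it may still exert a force.
\citet{EI} recently designed a point-cloud version of \eqref{eq:scheme} that detects the hidden boundary through the cancellation of normals.
Their analysis takes a piecewise regular oriented varifold as given.
This raises the question of which oriented varifolds the flow can actually produce.

Most convergence results for this flow and its relatives avoid the question.
Following \citet{LS}, they assume that the energies converge \citep{JKM,KL,KMW}.
\citet{CL} drop this assumption and obtain a varifold solution.
They recover the Gibbs--Thomson law only under further hypotheses, and they point out in their Remark~3 that the structure of the varifold is unclear.
More is known for other flows; for mean curvature flow, see \citet{DS}.
For the two-phase Mullins--Sekerka flow in dimensions two and three, \citet{Roger} proved the Gibbs--Thomson law unconditionally by showing that the hidden boundary is flat.
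He used a theorem of \citet{Schatzle} that requires a Sobolev bound for the pressure across the interface; see also \citet{Bell}.
In the one-phase flow, the only bound is on $\int_E|\nabla p|^2$.
There is no uniform trace inequality, because the geometry of $E$ is the unknown, and the bound is very weak where $E$ is thin.
Compactness theorems for curves of bounded curvature, such as that of \citet{DMR}, do not apply either.

The aim of this paper is to prove the planar one-phase counterpart of the theorems of Sch\"atzle and R\"oger.

Our main idea is to apply the trace inequality on a Lipschitz subdomain of $E$, namely the union of all downward cones of a fixed aperture that fit into $E$.
Its upper boundary consists of pieces of $\partial E$, where the curvature equals $p$, and of concave tents.
It is therefore almost concave, and this forces the tents to disappear (Lemma~\ref{lem:graph}).
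We obtain a regularity statement that uses no information from the other side of the interface.

As our first contribution, we identify the limits of sets with bounded perimeter and bounded dissipation (Theorem~\ref{thm:closure}).
The limit phase is an open set $U$, the Gibbs--Thomson law holds on its boundary, and the limit varifold is
\[
W=V_U+W_{\rm slit}+W_{\rm film}+W_{\rm dust}.
\]
Here $V_U$ is the visible boundary.
A slit is a collapsed gap, and the Gibbs--Thomson law holds on each of its sides.
A film is a collapsed layer of the phase, and it is flat with integer multiplicity.
Dust is the remainder of vanishing disks, and it is isotropic.
We deduce that every limit of \eqref{eq:scheme} is, at almost every time, an average of such states with harmonic pressure and a common visible phase (Theorem~\ref{thm:main}).
To our knowledge, this gives the first regularity statement and the first Gibbs--Thomson law for these limits from general initial data (Corollary~\ref{cor:main}).
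The average accounts for possible oscillations of the hidden boundary in time.
We do not prove that such oscillations, or the hidden boundary itself, are absent.

As our second contribution, we show that the moment of inertia is a Lyapunov functional whatever hidden boundary is present.
It follows that every long-time limit is a union of disks (Theorem~\ref{thm:long}).
For the two-phase flow, see \citet{JMPS}.
Finally, we show that the compactness theorem is special to the plane: in three dimensions, the limit pressure can be three times the mean curvature (Proposition~\ref{prop:3d}).

Section~\ref{sec:scheme} recalls the scheme, and Section~\ref{sec:states} defines the limit states.
Section~\ref{sec:closure} proves the compactness theorem, and Section~\ref{sec:main} applies it to \eqref{eq:scheme}.
Section~\ref{sec:long} treats long times and Section~\ref{sec:3d} three dimensions.
Appendix~\ref{app} derives the Euler--Lagrange equation.

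\step{Notation.}
We write $B_r(x)$ for the open disk, $\Ha$ for the length measure and $\mu\llcorner A$ for a restriction.
The mean of $p$ over $B$ is $p_B$, and $p_\pm=\max\{\pm p,0\}$.
The outer normal is $n$, the tangent is $\tau=n^\perp$, and disks have $\kappa>0$.
For an open set $E$, we put $E_{[s]}=\{x\in E:\dist(x,\partial E)<s\}$ and $d_E=\min\{1,\dist(\cdot,\R^2\setminus E)\}$.
Measures converge against compactly supported continuous functions.
Constants $c,C>0$ may change from line to line, and subsequences are not relabelled.

\section{Oriented varifolds and the minimizing movement scheme}\label{sec:scheme}

We use oriented varifolds in the sense of \citet{Hutch}, as \citet{EI} do.

\begin{definition}[Oriented varifold]
An oriented varifold is a finite non-negative measure $V$ on $\R^2\times S^1$.
Its \emph{weight} $|V|$, its \emph{current} and its \emph{stress} $S_V$ are the projections to $\R^2$ of $V$, $nV$ and $(\tau\otimes\tau)V$.
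A set $E$ of finite perimeter defines $V_E=\Ha\llcorner\partial^*E\otimes\delta_n$, whose current is $-D\chi_E$.
\end{definition}

\begin{definition}[Admissible pair]
A pair $(E,p)$ is \emph{admissible} if $E$ is a bounded open set with $C^2$ boundary, $p\in H^1(E)\cap C(\overline E)$ and $p=\kappa$ on $\partial E$.
We associate with it
\[
D=\int_E|\nabla p|^2,\qquad \nu=\Ha\llcorner\partial E+|p|\chi_E\,dx,\qquad T=S_{V_E}-p\chi_EI\,dx.
\]
\end{definition}

Any union of components of $E$ gives another admissible pair.
Since $\int_{\partial E}\Div_\tau\xi=\int_{\partial E}\kappa\,\xi\cdot n=\int_E\Div(p\xi)$, we have
\begin{equation}\label{eq:stress}
\int\nabla\xi:dT=\int_E\xi\cdot\nabla p\qquad\text{for every }\xi\in C^1(\R^2;\R^2).
\end{equation}
In particular, for every $z\in\R^2$,
\begin{equation}\label{eq:virial}
P(E)-2\int_Ep=\int_E(x-z)\cdot\nabla p.
\end{equation}

Throughout, $E^0=E_0$ is a bounded set of finite perimeter and positive area, and $(E^n)$ is any sequence satisfying \eqref{eq:scheme}.

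\begin{proposition}[Pressure of one step]\label{prop:step}
For $n\ge1$, the set $E^n$ has a bounded open representative with $C^{2,1}$ boundary.
There is a Lipschitz subharmonic function $p^n$ on $E^n$ such that $(E^n,p^n)$ is admissible and $x+h\nabla p^n(x)$ is the optimal map from $\chi_{E^n}$ to $\chi_{E^{n-1}}$.
\end{proposition}

This is essentially known, and the proof is given in Appendix~\ref{app}.
With $D^n=\int_{E^n}|\nabla p^n|^2=h^{-2}W_2^2(\chi_{E^n},\chi_{E^{n-1}})$, minimality gives
\begin{equation}\label{eq:energy}
P(E^n)+\frac h2D^n\le P(E^{n-1}).
\end{equation}
Hence the second moments of the sets $E^n$ are bounded as long as $nh$ is bounded.
For $t\in[nh,(n+1)h)$, let $E_h(t)=E^n$ and $u_h(t)=-\chi_{E^n}\nabla p^n$, with $u_h(t)=0$ for $t<h$.

\begin{definition}[Limit flow]
A triple $(E,u,V)$ is a \emph{limit flow} if, along some sequence $h\to0$, we have $E_h(t)\to E(t)$ in $L^1$ locally uniformly in $t$, $u_h\rightharpoonup u$ in $L^2$ and $V_{E_h(t)}\,dt\rightharpoonup V_t\,dt$.
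\end{definition}

By \citet[Theorem 1]{CL}, every sequence $h\to0$ has a subsequence that yields a limit flow.
It satisfies $\partial_t\chi_E+\Div(\chi_Eu)=0$ and $P(E(t))+\int_0^t\int_{E}|u|^2\le P(E_0)$.

\section{Walls, slits, films and dust}\label{sec:states}

Other parts of the phase may touch a limit interface from the outside.
Regularity must therefore be formulated from one side.

\begin{definition}[Walls and slits]
Let $U$ be open.
A \emph{chart} of $U$ consists of Cartesian coordinates, a bounded open interval $I$, a number $b$ and a function $f\in H^2(I)$ with $f>b$, such that the subgraph $\{x_1\in I,\ b<x_2<f(x_1)\}$ lies in $U$ and the graph of $f$ is disjoint from $U$.
The graph, with its upward normal, is a \emph{wall}.
The \emph{slit set} $\Sigma_U$ consists of the points that lie on two walls with opposite normals.
\end{definition}

Walls cannot cross, so two walls through one point have equal or opposite normals.
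The function $f$ is determined by the coordinates, $I$ and $b$, which can locally be chosen from a countable family.
Hence the set $\mathcal W$ of pairs $(x,n)$ belonging to some wall is covered by countably many walls.
We put
\[
V_U^{\rm wall}=\int\sum_{n:\,(x,n)\in\mathcal W}\delta_{(x,n)}\,d\Ha(x).
\]

\begin{definition}[Films and dust]
A rectifiable set $M$ is \emph{flat} if, for every $C^1$ curve $\Gamma$, the unit tangent of $\Gamma$ has approximate derivative zero at $\Ha$-almost every point of $M\cap\Gamma$.
A \emph{film} is a varifold $m\Ha\llcorner M\otimes(\delta_n+\delta_{-n})$, where $M$ is flat with normal $n$ and $m$ takes values in the positive integers.
\emph{Dust} is the product of a measure on $\R^2$ with the uniform measure on $S^1$.
\end{definition}

The stress of dust is a multiple of the identity, so divergence-free test fields do not see it.

\begin{definition}[Capillary state]
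Let $U$ be an open set of finite area and perimeter, let $p\in L^1(U)$ with $\nabla p\in L^2(U)$, and let $W$ be an oriented varifold.
We call $(U,p,W)$ a \emph{capillary state} if the following holds.
\begin{enumerate}
\item[(S1)] Every point of $\partial U$ that is a vertex of an open triangle in $U$ lies on a wall, and so does $\Ha$-almost every point of $\partial^*U$.
\item[(S2)] Every wall is locally of class $H^{5/2}$, and its curvature is the trace of $p$ from the subgraph.
\item[(S3)] $W=V_U+\Ha\llcorner\Sigma_U\otimes(\delta_n+\delta_{-n})+W_{\rm film}+W_{\rm dust}$, where $W_{\rm film}$ is a film and $W_{\rm dust}$ is dust.
\item[(S4)] $\int\nabla\xi:dS_{W-W_{\rm dust}}=\int_U\Div(p\xi)$ for every $\xi\in C_c^1(\R^2;\R^2)$.
\end{enumerate}
\end{definition}

Condition (S2) is the Gibbs--Thomson law.
Condition (S4) adds the balance of forces at the singular points, such as the cusps to which films are attached.

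\section{Compactness of admissible pairs}\label{sec:closure}

\begin{theorem}[Compactness]\label{thm:closure}
Let $(E_k,p_k)$ be admissible pairs with
\[
\sup_k\Big(P(E_k)+D_k+\int_{E_k}(1+|x|^2)\Big)<\infty.
\]
Then there is a capillary state $(U,p,W)$ such that, along a subsequence, $d_{E_k}\to d_U$ locally uniformly, $\chi_{E_k}\to\chi_U$ in $L^1$, $p_k\rightharpoonup p$ in $H^1_{\rm loc}(U)$, $\chi_{E_k}\nabla p_k\rightharpoonup\chi_U\nabla p$ in $L^2$ and $V_{E_k}\rightharpoonup W$.
\end{theorem}

\begin{remark}[All three parts occur]
Two concentric annuli with a vanishing gap give a slit, which is curved, unlike the hidden boundary of the two-phase flow.
Two drops joined by the neck $|x_2|<1/k+(|x_1|-1)_+^4$, with $p_k$ depending only on $x_1$ in the neck, give a film.
A bounded family of $k$ separated disks of radius $1/k$ gives dust.
\end{remark}

The proof needs five lemmas.
The first bounds the pressure by integrating along normal rays, as in the proof of the Heintze--Karcher inequality by \citet{MR}.
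The second is the one-sided regularity statement, and the other three are its consequences.

\begin{lemma}[Pressure along normal rays]\label{lem:rays}
Let $(E,p)$ be admissible and $s>0$.
Let $\omega_s$ be the supremum of $r(p_B)_+$ over the disks $B\subset E$ of radius $r\le s$ that touch $\partial E$.
Then, with an absolute constant $C$,
\[
\int_Ep_+\le2P(E)+2|E|^{3/2}D,\qquad
\int_{E_{[s]}}p_+\le\big(2\omega_s+Cs\sqrt D\big)P(E)+s^3D.
\]
\end{lemma}

\begin{proof}
For $y\in\partial E$, let $r=r(y)$ be the largest number in $(0,s]$ with $B=B_r(y-rn)\subset E$.
Then $\kappa r\le1$.
The rays $\{y-tn:0<t<r\}$ are disjoint and cover almost all of $E_{[s]}$, with Jacobian $J=1-t\kappa$.
Along each ray, put $e=\int_0^r|\nabla p|^2J\,dt$ and $a=\int_0^rp_+J\,dt$.
Then $\int_{\partial E}e\le D$ and $\int_{\partial E}a=\int_{E_{[s]}}p_+$.
The following holds for almost every $y$.

If $\kappa r\le-1$, then $J\ge1$, so that $p\le-|\kappa|+\sqrt{re}\le re/(4|\kappa|)$ on the ray.
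Since $\int_0^rJ\le2r^2|\kappa|$, we get $a\le r^3e$.

If $\kappa r>-1$, then $J(t)\le2J(t')$ for $t'\le t$.
Hence
\[
a\le\kappa_+r+2r\int_0^r|\nabla p|J\,dt\le1+2\sqrt{2r^3e}\le2+2r^3e.
\]
In this case, the trace inequality on a radius of $B$ also gives $a\le2\int_0^rp_+\,dt\le2r(p_B)_++Cr\sqrt D$.
We integrate over $\partial E$.
For the first claim, we take $s$ large and use $r^2\le|E|$.
\end{proof}

For $l\ge1$, let $\Delta_l=\{|x_1|<1,\ -2l<x_2<-l|x_1|\}$, and let $I_0=(-\frac1{128},\frac1{128})$.

\begin{lemma}[One-sided graph lemma]\label{lem:graph}
For every $l\ge1$, there is $\eta>0$ with the following property.
Let $(E,p)$ be admissible with
\[
\Delta_l\subset E,\qquad\dist(0,\R^2\setminus E)\le\eta,\qquad\int_{\Delta_l}|p|\le\eta,\qquad\sqrt D\le\eta.
\]
Then $E$ has a chart $(I_0,-2l,f)$ with $|f|\le l/4$, $|f'|\le4l$ and $\|f''\|_{L^2(I_0)}\le1$.
\end{lemma}

\begin{proof}
Put $L=16l$ and
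\[
Z=\{(a,b)\notin E:|a|\le1,\ b\ge-l|a|\},\qquad f(t)=\min_{(a,b)\in Z}\big(b+L|t-a|\big).
\]
The closed set $Z$ contains every $(a,b)\notin E$ with $|a|<1$ and $b>-2l$.
Hence $E$ contains $\{|x_1|<1,\ -2l<x_2<f(x_1)\}$.
The function $f$ is $L$-Lipschitz with $f(t)\ge-l|t|$, and $f(0)\le(L+1)\eta\le l/8$ for small $\eta$.
Call $t$ a \emph{contact point} if $(t,f(t))\notin E$.

Let $|t|\le\frac14$, and let $(a,b)$ attain the minimum.
Then $(L-l)|a|\le f(0)+2L|t|$, so that $|a|\le\frac23$.
The Lipschitz bound forces $f(a)=b$, and it forces $f$ to be affine with slope $\pm L$ between $a$ and $t$.
Near $(a,b)$, the set $E$ contains the downward cone of slope $L$ with this vertex.
So $E$ is there the subgraph of a $C^2$ function $g$ with $|g'(a)|\le L$.
For small $|\delta|$, the point $(a+\delta,g(a+\delta))$ belongs to $Z$, and therefore
\[
f(t+\delta)\le f(t)+g(a+\delta)-g(a).
\]
Thus $f$ is semiconcave on $[-\frac14,\frac14]$, with a constant that depends on $E$.
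We only use that the singular part of $f''$ is non-positive and that $f$ is twice differentiable almost everywhere.

At almost every non-contact point, $|f'|=L$ and $f''=0$.
Almost every contact point is a limit of other contact points, at which $f=g$, so there $f''=g''=-p(t,f(t))(1+f'^2)^{3/2}$.
Consequently, as measures on $(-\frac14,\frac14)$,
\[
f''\le\psi:=(1+L^2)^{3/2}\,|p(\cdot,f(\cdot))|.
\]
The Poincar\'e and trace inequalities in $\Delta_l$ bound $p(\cdot,-l)$ in $L^2(-\frac14,\frac14)$ by $C(l)\eta$.
Integrating $\partial_2p$ from the height $-l$ up to the graph gives $\|\psi\|_{L^2}\le C(l)\eta\le1$ for small $\eta$.
In particular, $f'(t')\le f'(t)+l$ for almost all $t<t'$.

On $I_0$, we have $|f|\le l/4$.
For almost every $t\in I_0$, it follows that
\[
-\tfrac l4\le f(\tfrac14)\le\tfrac l4+(\tfrac14-t)\big(f'(t)+l\big),
\]
so that $f'(t)\ge-4l$.
By symmetry, $f'(t)\le4l$.
Since $4l<L$, almost every point of $I_0$ is a contact point.
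The contact points form a closed set, so all of them are.
Then $|f''|\le\psi$ on $I_0$.
\end{proof}

At scale $r$, the three quantities that must be small are $r^{-1}\dist(0,\R^2\setminus E)$, $r^{-1}\int_{r\Delta_l}|p|$ and $r\sqrt D$.

\begin{lemma}[Area of the boundary layer]\label{lem:layer}
There are absolute constants $c,C$ such that, for admissible $(E,p)$, $s\sqrt D\le c$ and $z\notin E$,
\[
|E_{[s]}|\le Cs\,\nu(\R^2),\qquad|E\cap B_s(z)|\le Cs\,\nu(B_{3s}(z)).
\]
\end{lemma}

\begin{proof}
Let $x\in E$ with $r=\dist(x,\partial E)<s$.
The disk $B_r(x)$ contains a copy of $\frac r2\Delta_1$ with its apex on $\partial E$.
Either $\int_{B_r(x)}|p|\ge cr$, or Lemma~\ref{lem:graph} gives an arc of $\partial E$ of length $cr$ in $B_{2r}(x)$.
In both cases, $\nu(B_{2r}(x))\ge cr$.
By Vitali's lemma, any subset of $E_{[s]}$ is covered by disks $B_{10r_i}(x_i)$ centred in it with the $B_{2r_i}(x_i)$ disjoint.
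Its area is at most $Cs\sum_ir_i\le Cs\sum_i\nu(B_{2r_i}(x_i))$.
\end{proof}

The next lemma needs no bound on the perimeters.
Note that if $d_{E_k}\to d_U$ locally uniformly, then every compact subset of $U$ lies in $E_k$ for large $k$.

\begin{lemma}[Limit walls]\label{lem:walls}
Let $(E_k,p_k)$ be admissible with $D_k$ bounded and $d_{E_k}\to d_U$ locally uniformly.
Let $z\notin U$ be a vertex of an open triangle $A\subset U$, and let $p_k\rightharpoonup p$ in $H^1_{\rm loc}$ on the component of $U$ that contains $A$.
Choose coordinates in which the bisector of $A$ at $z$ points downwards.
Then $U$ has a chart $(I,b,f)$ whose wall passes through $z$, and $E_k$ has charts $(I,b,f_k)$ for large $k$ with $f_k\to f$ in $C^1$.
Moreover, $f\in H^{5/2}(I)$ and $\kappa=p$ on this wall.
\end{lemma}

\begin{proof}
Let $z=0$, take $l$ large, and let $\eta=\eta(l)$.
For small $r$, the closure of $\Delta=r\Delta_l-\frac12\eta re_2$ lies in $A$.
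Since $\nabla p\in L^2(A)$, we have $p\in L^2(A)$, and so $\int_\Delta|p|\le Cr\|p\|_{L^2(\Delta)}=o(r)$.
For a fixed small $r$ and all large $k$, Lemma~\ref{lem:graph} therefore applies to $\Delta$.
It gives charts with $f_k$ bounded in $H^2(I)$.

Any $C^1$ limit $f$ has its subgraph in $U$ and its graph outside $U$.
This determines $f$ and gives $f(0)=0$.
The functions $p_k(x_1,f_k(x_1)-t)$ converge weakly in $H^1$ on a fixed rectangle $I\times(0,t_0)$, so their traces converge in $L^2$.
Hence $-\big(f'/\sqrt{1+f'^2}\big)'=p(\cdot,f(\cdot))\in H^{1/2}(I)$.
\end{proof}

We call a set \emph{$\eps$-round with radius $R$} if it is a translate of $\{t\omega:\omega\in S^1,\ 0\le t<R(1+g(\omega))\}$ with $\|g\|_{C^1}\le\eps$.

\begin{lemma}[Round components]\label{lem:round}
For every $\eps\in(0,\frac18]$, there is $\eta>0$ such that the following holds for every admissible pair $(E,p)$ and every component $A$ of $E$.
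\begin{enumerate}
\item[(i)] If a disk $B\subset A$ of radius $r$ touches $\partial A$, with $rp_B\ge\eps$ and $r\sqrt D\le\eta$, then $A$ is $\eps$-round with radius $1/p_B$.
\item[(ii)] If $\diam(A)\sqrt D\le\eta$, then $A$ is $\eps$-round.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (i) fails for a sequence with $\eta\to0$.
After scaling and a rigid motion, $B=B_{r_k}(-r_ke_2)$ touches the boundary at $0$, the mean of $p_k$ over $B$ is $1$, $r_k\ge\eps$ and $r_k\sqrt{D_k}\to0$.
By the Poincar\'e inequality, $\|p_k-1\|_{L^2(B)}\to0$.
Along a subsequence, $d_{E_k}\to d_U$ with $0\notin U$.
Let $U_0$ be the component of $U$ that contains $B_\eps(-\eps e_2)$.
Then $p_k\to1$ in $H^1_{\rm loc}(U_0)$.

We claim that $U_0$ is convex.
Otherwise, since $U_0$ is polygonally connected, there are segments $[a,b],[b,c]\subset U_0$ with $[a,c]\not\subset U_0$.
Replace $c$ by the point of $[b,c]$ nearest to $b$ with this property.
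Then the open triangle $abc$ lies in $U_0$, and some interior point $z$ of $[a,c]$ is not in $U$.
Choose coordinates with origin $z$, with $[a,c]$ horizontal and the triangle below it.
Lemma~\ref{lem:walls} gives a wall with $f(0)=0$ and $\kappa=1$, hence $f''<0$.
But $f\ge0$ near $0$, since the wall avoids the triangle.
This is a contradiction.

Every boundary point of the convex set $U_0$ is a vertex of a triangle in it.
By Lemma~\ref{lem:walls}, the non-empty boundary $\partial U_0$ has curvature $1$, so $U_0$ is a unit disk.
We cover $\partial U_0$ by finitely many short walls from that lemma.
For large $k$, each ray from the centre first leaves $E_k$ on one of the corresponding graphs $f_k$.
So the component is $\eps$-round with radius $1$, which proves (i).

For (ii), let $s=\diam A$, so that $|A|\le s^2$ and $P(A)\ge2s$.
We apply \eqref{eq:virial} with $z\in A$ and Lemma~\ref{lem:rays} to the pair $(A,p)$ and obtain
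\[
\tfrac12\big(1-s\sqrt D\big)P(A)\le\int_Ap\le\big(2\omega_s+Cs\sqrt D+s^2D\big)P(A).
\]
If $s\sqrt D$ is small, then $\omega_s>\frac18$ and (i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
By Lemma~\ref{lem:rays} and \eqref{eq:virial}, the integrals $\int_{E_k}|p_k|$ are bounded.
We pass to a subsequence with $\nu_k\rightharpoonup\nu$, $V_{E_k}\rightharpoonup W$, $d_{E_k}\to d_U$ and $p_k\rightharpoonup p$ in $H^1_{\rm loc}(U)$.

\step{The open set.}
For fixed $R,s$ and large $k$, we have $(E_k\cap B_R(0))\setminus U\subset(E_k)_{[s]}$.
Lemma~\ref{lem:layer} and the moment bound therefore give $\chi_{E_k}\to\chi_U$ in $L^1$.
The convergence of $\chi_{E_k}\nabla p_k$ follows.
For small $s$, the same lemma gives
\begin{equation}\label{eq:density}
|U\cap B_s(z)|\le Cs\,\nu\big(\overline{B_{3s}(z)}\big)\qquad\text{for every }z\notin U.
\end{equation}
Lemma~\ref{lem:walls} gives (S2), the first half of (S1) and $W\ge V_U^{\rm wall}$.

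\step{The walls.}
Let $\Gamma$ be a $C^1$ curve.
At $\Ha$-almost every $x\in\Gamma\setminus U$, we have $\nu(B_r(x)\setminus\Gamma)=o(r)$, and the blow-up of $U$ is empty, the plane, or a half-plane bounded by the tangent of $\Gamma$ \citep[Theorems 2.56, 3.59 and 3.61]{AFP}.
Suppose that $n$ is normal to $\Gamma$ at $x$ and that the blow-up contains the half-plane with outer normal $n$.

Let $z$ satisfy $(z-x)\cdot n\le-t/2$, where $t=|z-x|$ is small, and put $s=t/10$.
Then $|U\cap B_s(z)|\ge s^2$.
On the other hand, $\overline{B_{3s}(z)}$ misses $\Gamma$ and so has $\nu$-measure $o(s)$.
By \eqref{eq:density}, $z\in U$.
So $x$ is a vertex of a triangle in $U$ with bisector $-n$, and it lies on a wall.
Except at countably many $x$, this wall is tangent to $\Gamma$ and has normal $n$.

Conversely, a wall with normal $n$ puts this half-plane into the blow-up.
Since $\partial^*U$ and the walls are covered by countably many $C^1$ curves up to a null set, we obtain the rest of (S1) and
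\[
V_U^{\rm wall}=V_U+\Ha\llcorner\Sigma_U\otimes(\delta_n+\delta_{-n}).
\]

It remains to decompose $W-V_U^{\rm wall}$ and to prove (S4).
By Lemma~\ref{lem:round}, there is $s_0>0$ such that all components of diameter at most $s_0$ are $\frac18$-round.
We call these components small and the others large.
Along a subsequence, the two families have disjoint limit open sets, and their varifolds and wall varifolds add up.
So we may treat them separately.

\step{The small components.}
Order them as $A_{k,1},A_{k,2},\dots$ by decreasing diameter.
After a diagonal extraction, for each $j$, either $P(A_{k,j})\to0$ or $A_{k,j}$ converges to a star-shaped Lipschitz domain $A_j$.
In the second case, the convergence is in $C^1$ by Lemma~\ref{lem:walls}, and $(A_j,p)$ satisfies \eqref{eq:stress}.
The components with $j>J$ have diameter at most $C/J$, so they are $\eps_J$-round with $\eps_J\to0$.
Against any test function, their total varifold differs from dust by $o(1)$ as $J\to\infty$, uniformly in $k$.
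Hence the limit varifold is $\sum_jV_{A_j}$, the wall varifold of $\bigcup_jA_j$, plus dust.
Summing \eqref{eq:stress} over $j$ gives (S4).

\step{The large components.}
From now on, all components of $E_k$ are large.
Along a subsequence, $\partial E_k$ converges locally in the Hausdorff sense to a closed set $K$.
It contains $\partial U$, is disjoint from $U$ and carries $|W|$.

Let $z_k\in\partial E_k$ and let $s$ be small.
Every circle $\partial B_t(z_k)$ with $t<s$ meets $E_k$, so it meets $\partial E_k$ or lies in $E_k$.
Thus $\Ha(\partial E_k\cap B_s(z_k))\ge s/2$ or $|E_k\cap B_s(z_k)|\ge\pi s^2/4$.
By Lemma~\ref{lem:layer}, $\nu_k(B_{3s}(z_k))\ge cs$ in both cases.
Hence $\nu(B_{4s}(z))\ge cs$ for all $z\in K$, and $\Ha(K)<\infty$.

Next, $\omega_s\to0$ as $s\to0$, uniformly in $k$.
Indeed, if $\omega_s>\eps$ for a small $s$, then Lemma~\ref{lem:round}(i) gives a component of diameter at most $4s/\eps<s_0$.
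By Lemma~\ref{lem:rays}, the positive part of $p_k$ does not concentrate near the boundary.
So, along a subsequence, $p_k\chi_{E_k}\rightharpoonup p\chi_U-\sigma$ with a measure $\sigma\ge0$ on $K$.
The limit of the tensors $T_k$ is
\[
T=S_W+\sigma I-p\chi_UI,\qquad\Div T=-\chi_U\nabla p\in L^2 .
\]

After subtracting an $H^1_{\rm loc}$ field with the same divergence, each row of $T$ equals $\nabla^\perp v$ for some $v\in BV_{\rm loc}(\R^2)$.
On a set of finite length, $Dv$ reduces to its jump part \citep[Proposition 3.92]{AFP}.
So $T\llcorner K=S_W+\sigma I$ has a density with respect to $\Ha$ on a rectifiable set, and the rows of this density are tangent to that set.
Its normal-normal component therefore vanishes.
Since $S_W$ and $\sigma I$ are positive semidefinite, $\sigma=0$ and $W$ charges only the two normals of the rectifiable set.
This proves (S4), and it shows that $p_k\chi_{E_k}\to p\chi_U$ in $L^1_{\rm loc}$.
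The varifolds $W\ge V_U^{\rm wall}$ have the same current, so
\[
W-V_U^{\rm wall}=m\Ha\llcorner M\otimes(\delta_n+\delta_{-n})
\]
with a rectifiable set $M\subset K$ and a density $m>0$.

\step{The film.}
We show that $m$ is an integer and $M$ is flat.
We do this by slicing, in the spirit of the integral compactness theorem of \citet{Allard}.
Let $\Gamma$ be a $C^1$ curve.
Almost every point of $M\cap\Gamma$, which we take as the origin with tangent $e_1$, has the following properties.
First, $(\nu+\Ha\llcorner K)(B_r(0)\setminus\Gamma)=o(r)$.
Second, the blow-up of $U$ is the union of the half-planes of the walls through $0$, of which there are none, one or two.
Third, $0$ is a Lebesgue point on $\Gamma$ of $m$, of the density of $|W|$ and of the indicator functions of these walls.

Let $Q=(-r,r)^2$ with $r$ small.
For each wall through $0$, Lemma~\ref{lem:walls} gives a component of $E_k\cap Q$ that lies on one side of a graph $f_k$.
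We remove these components and call the remainder $E_k^*$.
Its tensor $T_k^*$ satisfies \eqref{eq:stress} for $\xi\in C_c^1(Q;\R^2)$.
Denote the limits in $Q$ by $U^*$, $W^*$ and $T^*$.
Then $|U^*|=o(r^2)$.
The density $\theta$ of $|W^*|$ on $\Gamma$ is at least $2m$ on $M$, and its Lebesgue value at $0$ is $2m(0)$.

Take $\zeta=\zeta(x_2)\in C_c^1(-r,r)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac r2,\frac r2]$, and let $\pi(x)=x_1$.
The force across vertical lines is $N_k=\pi_\#(\zeta T_k^*e_1)$.
By the area formula, it is the function
\[
N_k(t)=\sum_{x\in\partial E_k^*\cap Q,\ x_1=t}\zeta\,\tau\operatorname{sgn}\tau_1-e_1\int\zeta p_k\chi_{E_k^*}\,dx_2 .
\]
Testing \eqref{eq:stress} with $a(x_1)\zeta(x_2)$ gives
\begin{equation}\label{eq:slice}
N_k'=\pi_\#\big(\zeta'T_k^*e_2-\zeta\chi_{E_k^*}\nabla p_k\big).
\end{equation}
So $N_k$ is bounded in $BV(-r,r)$.
It converges in $L^1$ to $N=\pi_\#(\zeta T^*e_1)$, and \eqref{eq:slice} passes to the limit.

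Let $j_k(t)$ be the number of points of $\partial E_k^*$ on $\{t\}\times(-\frac r2,\frac r2)$.
The measure $\nu$ contains $|p|\chi_U\,dx$ and has mass $o(r)$ in $\overline Q\setminus\Gamma$, and the tangent on $\Gamma\cap\overline Q$ is $\pm e_1+o(1)$.
Therefore
\[
\limsup_k\int_{-r}^r|N_k-j_ke_1|=o(r),\qquad\int_{-r}^r|N-2m(0)e_1|=o(r).
\]
For large $k$ and all $t$ outside a set of measure $o(r)$, the two segments $\{t\}\times\{\frac r2\le|x_2|<r\}$ miss $\partial E_k^*$.
Since $|U^*|=o(r^2)$, we may assume that they also miss $E_k^*$.
For almost every such $t$, the number $j_k(t)$ is even.
Letting $r\to0$, we find that $m(0)$ is an integer.

Finally, let $A$ be the set of $t\in(-r,r)$ whose vertical segment in $Q$ misses both $K\setminus\Gamma$ and $U^*$.
A segment that misses $K\setminus\Gamma$ but meets $U^*$ has length at least $r/2$ in $U^*$.
Hence $|A|=2r-o(r)$.
The limit of \eqref{eq:slice} gives $|N'|(A)=0$, so $N$ has derivative zero almost everywhere on $A$.
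There we also have $N=\theta\tau_\Gamma$, where $\tau_\Gamma$ is the unit tangent of $\Gamma$.
So $\tau_\Gamma=N/|N|$ has approximate derivative zero at almost every point of $M\cap\Gamma$ above $A$.
The subset of $M\cap\Gamma$ where this fails thus has density zero at almost every point of $M\cap\Gamma$, and it is a null set.
\end{proof}

\section{Convergence of the scheme}\label{sec:main}

\begin{theorem}[Structure of limit flows]\label{thm:main}
Let $(E,u,V)$ be any limit flow starting from a bounded set $E_0\subset\R^2$ of finite perimeter.
There is a measurable family $(\lambda_t)_{t>0}$ of probability measures on triples $(U,p,W)$ such that, for almost every $t$,
\begin{enumerate}
\item[(i)] $\lambda_t$-almost every triple is a capillary state with $|U\triangle E(t)|=0$ and $\Delta p=0$ in $U$,
\item[(ii)] $u(t)=-\int\chi_U\nabla p\,d\lambda_t$ and $V_t=\int W\,d\lambda_t$.
\end{enumerate}
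Moreover, $\int_0^\infty\int\|\nabla p\|_{L^2(U)}^2\,d\lambda_t\,dt\le2P(E_0)$.
\end{theorem}

The following consequences do not involve $\lambda_t$.
Let $O(t)$ be the largest open set with $|O(t)\setminus E(t)|=0$.

\begin{corollary}\label{cor:main}
For every limit flow and almost every $t$, the following holds.
\begin{enumerate}
\item[(i)] The set $E(t)$ has an open representative whose walls are of class $H^{5/2}_{\rm loc}$ and cover $\Ha$-almost all of $\partial^*E(t)$.
Their curvature is the trace of a harmonic function of finite Dirichlet energy.
\item[(ii)] On the part of $\partial^*E(t)$ where $\kappa\ne0$, the varifold $V_t$ equals $V_{E(t)}$ plus dust.
\item[(iii)] If $|V_t|(O(t))=0$, then $O(t)$ is such a representative, and $u(t)=-\nabla\overline p$ in $O(t)$ with a harmonic function $\overline p$ that equals $\kappa$ on every wall.
\end{enumerate}
\end{corollary}

Part (ii) corresponds to the statement of \citet{Roger} that higher multiplicity occurs only on flat parts of the interface.
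The hypothesis of (iii) is essentially that of \citet[Remark 1(ii)]{CL}.
It is weaker than convergence of the perimeters, since it allows any hidden boundary on the interface and outside the phase.

In addition to Theorem~\ref{thm:closure}, the proof needs the harmonicity of the pressure, and here we use minimality once more.

\begin{lemma}[Harmonic pressure]\label{lem:harm}
Let $(E_k,p_k)$ be step $n_k\ge2$ of the scheme with time step $h_k\to0$.
Assume that $n_kh_k$ and $D^{n_k}+D^{n_k-1}$ are bounded.
Then $p$ is harmonic in every limit state $(U,p,W)$ of these pairs.
\end{lemma}

\begin{proof}
Let $F_k$ be the preceding set.
Along a subsequence, the preceding pairs converge to a capillary state $(\widetilde U,\widetilde p,\widetilde W)$.
Let $\varphi\in C_c^\infty(U)$.
For large $k$, its support lies in $E_k$.
Expanding $\int_{F_k}\varphi=\int_{E_k}\varphi(x+h_k\nabla p_k)$ gives
\begin{equation}\label{eq:harm}
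-\int_{\R^2\setminus F_k}\varphi=h_k\int\nabla\varphi\cdot\nabla p_k+O(h_k^2).
\end{equation}
It suffices to prove $U\subset\widetilde U$, for then the left-hand side vanishes for large $k$.

Consider disks $B=B_s(z)$ in a fixed compact subset of $U$.
By \eqref{eq:harm}, $v_k=|B\setminus F_k|\le Ch_k$ with $C$ independent of $B$.
In particular, $|U\setminus\widetilde U|=0$.
Let $F_k'$ be $F_k\cup B$ with a disk of area $v_k$ around $z$ removed.
Then $W_2(\chi_{F_k'},\chi_{F_k})\le2s\sqrt{v_k}$.
The minimality of $F_k$ and the triangle inequality for $W_2$ give
\[
P(F_k;B)-\Ha(\partial B\setminus F_k)-2\sqrt{\pi v_k}\le P(F_k)-P(F_k')\le Cs\sqrt{v_k}+\frac{2s^2v_k}{h_k}.
\]
For almost every $s$, the second term on the left tends to zero along a subsequence.
So $|\widetilde W|(B_s(z))\le Cs^2$, and no wall of $\widetilde U$ meets $U$.

If there were a point $z\in U\setminus\widetilde U$, we could choose $x\in\widetilde U$ so close to $z$ that a point of $\R^2\setminus\widetilde U$ nearest to $x$ lies in $U$.
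By (S1), that point would lie on a wall of $\widetilde U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We record a triple $(U,p,W)$ by countably many real numbers.
These are the values of $d_U$ at rational points, and the integrals of $\chi_U\nabla p$, of $(d_U-1/j)_+p$ for $j\ge1$ and of $W$ against countable dense families of test functions.
They determine the triple and are continuous under the convergence in Theorem~\ref{thm:closure}.
For $t\in[nh,(n+1)h)$ with $n\ge2$, let $X_h(t)$ be the record of $(E^n,p^n,V_{E^n})$ together with the extra coordinate $D^n+D^{n-1}$.

The maps $X_h$ take values in the compact metrizable space $[-\infty,\infty]^{\mathbb N}$, so a subsequence generates a Young measure $(\lambda_t)$.
For almost every $t$, the measure $\lambda_t$ is supported on the cluster points of $(X_h(t))_h$.
Indeed, for each open set $G$ of a countable base, $\lambda_t(G)=0$ at almost every time at which $X_h(t)$ eventually avoids $G$.
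By \eqref{eq:energy} and lower semicontinuity, the extra coordinate is finite $\lambda_t\,dt$-almost everywhere.
Theorem~\ref{thm:closure} and Lemma~\ref{lem:harm} apply to every such cluster point, which gives (i).

The coordinates that record the varifold and the velocity are bounded in $L^2_{\rm loc}(dt)$.
Their weak limits are therefore their means under $\lambda_t$, which is (ii).
The last claim follows from \eqref{eq:energy} and lower semicontinuity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (i), take any of the states in Theorem~\ref{thm:main}(i).

Two $H^2$ arcs have the same curvature almost everywhere on their intersection, so $\kappa$ is defined almost everywhere on $\partial^*E(t)$ independently of the state.
Slits meet $\partial^*E(t)$ in a null set, and flat sets meet $\{\kappa\ne0\}$ in a null set.
Averaging (S3) gives (ii).

In (iii), almost every state has $|W|(O(t))=0$, $U\subset O(t)$ and $|O(t)\setminus U|=0$.
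The last paragraph of the proof of Lemma~\ref{lem:harm} then shows that $U=O(t)$.
Each component of $O(t)$ has a wall by (S1), and on it the trace of $p$ is the same for all states.
By the Poincar\'e inequality, the $H^1$ norm of $p$ on a relatively compact open subset of $O(t)$, or below a compact piece of a wall, is at most $C(1+\|\nabla p\|_{L^2})$.
So $\overline p=\int p\,d\lambda_t$ exists and has the stated properties.
\end{proof}

\section{Long-time behaviour}\label{sec:long}

The computations of \citet{EI} conserve the area and the barycentre, and the merged phase relaxes to a disk.
The next moment turns out to be monotone.

\begin{theorem}[Moment of inertia and long-time limits]\label{thm:long}
For every limit flow and every $z\in\R^2$, the function $t\mapsto\int_{E(t)}|x-z|^2$ is non-increasing.
In particular, a limit flow that is a disk at one time remains that disk.
The family $\{E(t)\}_{t\ge0}$ is precompact in $L^1$, and each of its limits as $t\to\infty$ is a countable union of disjoint disks of total area $|E_0|$.
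\end{theorem}

The proof uses the auxiliary function of \citet{Wein}.

\begin{lemma}[Mean pressure]\label{lem:mean}
Every component $A$ of $E^n$, $n\ge1$, satisfies $2\int_Ap^n\le P(A)$.
\end{lemma}

\begin{proof}
Let $w\in C^2(\overline A)$ solve $-\Delta w=1$ in $A$ with $w=0$ on $\partial A$.
Since $p^n$ is subharmonic, Green's identity gives $\int_Ap^n\le\int_{\partial A}\kappa|\nabla w|$.
By Hopf's lemma, $\Theta=|\nabla w|^2+w$ is positive on $\overline A$.
With the trace-free matrix $Y=2\nabla^2w+I$, we have $\nabla\Theta=Y\nabla w$ and $\Delta\Theta=\frac12|Y|^2$.
So $|\nabla\Theta|^2=\frac12|Y|^2|\nabla w|^2\le\Theta\Delta\Theta$, and $\sqrt\Theta$ is subharmonic.
On $\partial A$, we have $\partial_nw=-|\nabla w|$ and $\partial_{nn}w=\kappa|\nabla w|-1$.
Therefore
\[
0\le\int_{\partial A}\partial_n\sqrt\Theta=\int_{\partial A}\Big(\frac12-\kappa|\nabla w|\Big).\qedhere
\]
\end{proof}

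\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $z=0$.
By \eqref{eq:virial} and Lemma~\ref{lem:mean},
\[
\int_{E^{n-1}}|x|^2=\int_{E^n}|x+h\nabla p^n|^2\ge\int_{E^n}|x|^2+2h\Big(P(E^n)-2\int_{E^n}p^n\Big)\ge\int_{E^n}|x|^2.
\]
With the perimeter bound, this gives precompactness in $L^1$.
With Lemma~\ref{lem:rays} and \eqref{eq:virial}, it gives $\nu^n(\R^2)\le C(1+D^n)$.

To pass to the limit, we truncate.
Take a smooth non-increasing cut-off $\vartheta$ with $\vartheta(0)=1$, and put $a=\vartheta(\eps\log(1+|x|^2))$ and $\psi=a|x|^2/2$.
Then $|\nabla^2\psi-aI|+|\nabla a|\le C\eps$.
Each component has diameter at most $P(E_0)$, so $a$ is constant on it up to $C\eps$.
By \eqref{eq:stress} and Lemma~\ref{lem:mean}, $\int_{E^n}\nabla\psi\cdot\nabla p^n\ge-C\eps(1+D^n)$.
Taylor's formula and \eqref{eq:energy} then give
\[
\int_{E_h(t)}\psi\le\int_{E_h(s)}\psi+C\eps(1+t)+Ch\qquad\text{for }s<t.
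\]
Letting $h\to0$ and then $\eps\to0$ proves the monotonicity.
The claim about disks follows, because a disk is the unique minimizer of the moment about its centre among sets of its area.

Let $E(t_j)\to F$ with $t_j\to\infty$.
By Helly's theorem, we may assume that $P(E_h(t))$ converges for every $t$ to a non-increasing function.
Choose $h_j\to0$ such that $E_{h_j}(t_j)\to F$ and $P(E_{h_j}(t_j))-P(E_{h_j}(t_j+1))\to0$.
By \eqref{eq:energy}, there are steps $(E_j,p_j)$ between the times $t_j$ and $t_j+1$ with $D_j\to0$, and their Wasserstein distance to $E_{h_j}(t_j)$ tends to zero.
So $E_j\to F$ in $L^1$.
By Lemma~\ref{lem:round}(ii), all components of $E_j$ are $o(1)$-round.
Apart from the $J$ largest ones, they have total area at most $C/J$.
A diagonal argument completes the proof.
\end{proof}

\section{A counterexample in three dimensions}\label{sec:3d}

In three dimensions, small catenoids can tie a curved film to the phase at a bounded cost in dissipation.
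The following example concerns the compactness statement.
We do not claim that the scheme produces it.

\begin{proposition}[Loss of the Gibbs--Thomson law]\label{prop:3d}
Let $r$ be the distance to the axis in $\R^2\times(\R/2\pi\Z)$.
There are smooth sets $E_k$ and Lipschitz functions $p_k$ on $\overline{E_k}$, equal to the mean curvature $H$ on $\partial E_k$, with the following properties.
The perimeters and the energies $\int_{E_k}|\nabla p_k|^2$ are bounded, $E_k\to\{1<r<2\}$, and $p_k\to-3$ locally uniformly in $\{1<r<\frac32\}$.
The mean curvature of the limit set on $\{r=1\}$ is $-1$.
\end{proposition}

\begin{proof}
Write $r=1+s$, and let $y\in(\R/2\pi\Z)^2$ collect the angle and the height.
Put $\ell=2\pi/k$ and $\eps=\ell^2/\pi$, and let $\rho(y)$ be the distance to $\ell\Z^2$.
Let $G$ be the $\Z^2$-periodic solution of $\Delta G=2\pi(\sum_{j\in\Z^2}\delta_j-1)$ with $G(y)=\log|y|+O(|y|^2)$ near $0$.
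Then
\[
f_0=\eps G(y/\ell)+\eps\log(2\ell/\eps)=\eps\log(2\rho/\eps)+R
\]
satisfies $\Delta f_0=-2$ off the lattice, and $|\nabla^jR|\le C_j\rho^{2-j}$ for $\rho\le\ell/4$.
Take a cut-off $\beta$ that equals $1$ on $[0,\frac18]$ and vanishes on $[\frac14,\infty)$.
For $\rho\ge\eps$, put
\[
f=f_0+\eps\beta(\rho/\ell)\big(\operatorname{arcosh}(\rho/\eps)-\log(2\rho/\eps)\big)-\beta\big(\rho/(16\eps)\big)R.
\]
For large $k$, we have $f>0$ where $\rho>\eps$, and the graphs $s=\pm f$ form exact catenoids where $\rho\le2\eps$.
So the set
\[
E_k=\{-10\ell<s<1\}\setminus\{\rho\ge\eps,\ |s|\le f\}
\]
is smooth, and its perimeter is bounded.

For $\rho\ge\frac32\eps$, we have $f\le C\eps\log(2\rho/\eps)$ and $|\nabla^jf|\le C\eps\rho^{-j}$ for $1\le j\le3$.
On $s=\pm f$, the mean curvature is
\[
H=\Div\frac{\nabla f}{\sqrt{1+|\nabla f|^2}}\mp1+O\big(f+|\nabla f|^2+f|\nabla^2f|\big)=-2\mp1+e_\pm ,
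\]
with $|e_\pm|+\rho|\nabla e_\pm|\le C\eps/\rho$.
Indeed, the catenoid is minimal, and its interaction with $R$ is $O(\eps^2/\rho^2)$.
The inner cut-off contributes $O(1)$ where $\rho\le4\eps$.
The outer cut-off and the cubic terms contribute $O(\eps)$ where $\rho\ge\ell/8$.
Each derivative costs a factor $1/\rho$.
On the necks $\rho\le2\eps$, the Euclidean metric differs from $ds^2+dy^2$ by $O(s)$, so that $|H|+\eps|\nabla H|\le C$ there.

Above the gap, we take a fixed function of $s$ that equals $-3$ for $s\le\frac12$ and $\frac12$ at $s=1$.
Below the gap, we take a function of $s$ with bounded gradient that equals $-1$ for $s\ge-5\ell$ and $-1/(1-10\ell)$ at $s=-10\ell$.
We add $e_\pm(y)\beta(|s\mp f|/\rho)$ to these functions.
Within distance $C\eps$ of each neck, we join them by an extension of $H$ with gradient at most $C/\eps$.
This defines $p_k$.
Each neck contributes at most $C\eps+C\int_\eps^\ell(\eps/\rho^2)^2\rho^2\,d\rho\le C\eps$ to the energy, and there are $k^2=4\pi/\eps$ necks.
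\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:step}}\label{app}

The argument is standard; compare \citet{Milakis}.
Let $E=E^n$ and $G=E^{n-1}$, and assume inductively that $G$ is bounded.
Suppose that $|F|=|E|$ and $F\setminus E\subset B_R(0)$.
Redirecting to $F\setminus E$ the mass of $G$ that is sent to $E\setminus F$ gives $W_2^2(\chi_F,\chi_G)\le W_2^2(\chi_E,\chi_G)+C_R|E\triangle F|$.
Hence $P(E)\le P(F)+C_{R,h}|E\triangle F|$.

A small change of area can be undone by a deformation in a fixed disk, at a proportional cost in perimeter and in $L^1$ \citep[Lemma 17.21]{Maggi}.
We apply this to $E\cap B_t(0)$ and put $v(t)=|E\setminus B_t(0)|$.
With the isoperimetric inequality, we get $2\sqrt{\pi v}\le-2v'+Cv$ for almost every large $t$.
So $v$ vanishes for large $t$, and $E$ is bounded.
The same correction shows that $E$ is a $(\Lambda,r_0)$-minimizer of the perimeter.
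In the plane, its boundary is therefore of class $C^1$ \citep[Theorems 21.8 and 28.1]{Maggi}.

The optimal map from $\chi_E$ to $\chi_G$ is $\nabla\phi$ with a convex Lipschitz function $\phi$, and $\det\nabla^2\phi=1$ almost everywhere in $E$ \citep[Theorems 2.12 and 4.8]{Villani}.
So $\Delta\phi\ge2$ in $E$, and $q=(\phi-|x|^2/2)/h$ is subharmonic there.
Let $\xi$ be smooth and divergence-free near $\overline E$, with flow $\Phi_s$.
Then $W_2^2(\chi_{\Phi_s(E)},\chi_G)\le\int_E|\Phi_s-\nabla\phi|^2$, with equality at $s=0$.
Minimality gives
\[
\int_{\partial E}\Div_\tau\xi=\int_E\nabla q\cdot\xi=\int_{\partial E}q\,\xi\cdot n.
\]

In a chart, we may take $\xi=(0,a(x_1))$ near the graph, for any test function $a$ of mean zero.
This shows that $\kappa-q$ is constant on each boundary curve, and hence that $\partial E$ is of class $C^{2,1}$.
Now take $\xi=(x-z)/|x-z|^2$ near one component and $\xi=0$ near the others, with $z$ in a hole of that component.
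This shows that the constant is the same on all boundary curves of the component.
Adding it to $q$ on each component defines $p^n$.\qed

\end{document}
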